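# Wald's Problem with Any Number of Hypotheses: An Exact Solution under Discounting and a Capacity Limit on Gaussian Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve in closed form a sequential testing problem with any finite number of hypotheses and any full-support prior. A decision maker who discounts at rate $r$ earns a state-dependent prize for naming the true hypothesis, and nothing otherwise. At each instant she may run any Gaussian experiment whose Shannon capacity is at most $C$. She optimally raises her prize-weighted beliefs to the power $1+r/C$ and normalizes them. She investigates all hypotheses while every such tilted belief is below one half, tests only the leader above that point, and stops at an explicit threshold. The policy can be run with one laboratory per hypothesis, whose experimentation level is explicit and rises with confidence in that hypothesis.

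With equal prizes, the same policy solves the many-hypothesis versions of Moscarini and Smith's convex cost problem and of Wald's undiscounted problem, with costs based on capacity, up to an error of second order when information is cheap. Applied to a suitable partition of the states, it solves every finite decision problem with nonnegative payoffs up to a factor at most logarithmic in the number of states.

## 1. INTRODUCTION

Wald's (1947) test of two hypotheses can be stated in a line: sample until the likelihood ratio leaves an interval. Moscarini and Smith (2001), henceforth MS, put this test in real time. Their impatient decision maker (DM) controls the precision of a diffusion signal, and in their R&D model she experiments harder as she grows more confident in her project. MS observe that the link between the experimentation level and the value survives with more states. But that link does not say what the value is, which hypothesis to investigate, or when to stop. A research program with many candidate answers needs all three.

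This paper has three aims. The first is an exact solution for any number $K$ of hypotheses. We let the DM choose the drift of a Gaussian signal in each state, subject to a limit $C$ on its Shannon capacity. With two states, capacity is a constant multiple of the MS experimentation level, and like that level it does not depend on beliefs. The DM discounts at rate $r$, and earns $w_a$ if she correctly names hypothesis $a$ and zero if she errs. Given beliefs $p$, her policy depends only on the *tilted beliefs*

$$s_a=\frac{(w_ap_a)^\gamma}{\sum_b (w_bp_b)^\gamma},\qquad \gamma=1+\frac rC .$$

She searches broadly while all of them are below $1/2$. Above $1/2$, she tests the leader against the field. She stops when

$$\frac{s_a}{1-s_a}\ \ge\ \left(\frac{\sqrt\gamma+1}{\sqrt\gamma-1}\right)^{\sqrt\gamma}.$$

Neither cutoff depends on $K$. During the search, her value is an explicit multiple of the $\gamma$-norm of $(w_ap_a)_a$.

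The second aim is to describe the resulting behavior. The optimum can be reached by pure control of variance, with one MS laboratory per hypothesis. We find each laboratory's level and show that it rises with the belief in its own hypothesis. For priors in the search phase, choices obey a logit formula and the mean decision time is affine in the entropy of $s$, when both are weighted by present value.

The third aim is to see how far the solution reaches. With equal prizes, it is optimal up to a second order error when capacity is bought for cash, as in MS and Wald. For general nonnegative payoffs, the DM loses at most a logarithmic factor by grouping the states into categories and applying our rule to them. These last two results are bounds rather than exact solutions.

## 2. EARLIER WORK IN THREE FIELDS

### 2.1 Testing Many Hypotheses

Arrow, Blackwell, and Girshick (1949) showed that the stopping regions are convex. Explicit procedures for many hypotheses have mostly been justified as sampling becomes cheap: see Chernoff (1959) and Keener (1984) with a choice of experiments, and Lorden (1977) and Baum and Veeravalli (1994) without. The last paper's rule stops when the largest posterior crosses a threshold. Ours has that form in tilted beliefs.

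Away from this limit, Ernst, Peskir, and Zhou (2020) characterize the solution of a three-hypothesis Brownian problem through a free boundary problem. In the scanning problem of Posner and Rumsey (1966), one hypothesis is tested at a time, and following the leader need not be optimal (Ernst, Rogers, and Zhou 2020). Our constraint differs from theirs, and we do not solve the scanning problem.

### 2.2 Dynamic Information Acquisition

Che and Mierendorff (2019) study the direction of learning with two states, and Liang, Mu, and Syrgkanis (2022) do so with normal priors. Ke, Shen, and Villas-Boas (2016) and Ke, Tang, Villas-Boas, and Zhang (2020) treat several alternatives whose estimated values are Brownian motions. When the cost of information depends suitably on beliefs and there is no discounting, many-state problems reduce to static ones (Hébert and Woodford 2023). With discounting and such costs, Zhong (2022) shows that Poisson signals are optimal when available. We follow MS in allowing only diffusions. Li and Liu (2026) rank sources with many states for large sampling budgets.

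Woodford (2012) proposed Shannon capacity as a cost of information that is independent of the prior. We know of no earlier closed form for a discounted problem of design and stopping with arbitrarily many hypotheses and a belief-independent constraint on noisy signals.

### 2.3 Communication with Feedback

Our technology is a Gaussian channel with feedback and a peak power limit. Turin (1965) studied optimal sequential signal design for two messages. A search phase followed by a confirmation phase appears in the asymptotic results of Schalkwijk and Barron (1971) and Burnashev (1976). A switch at posterior $1/2$ appears in Naghshvar, Javidi, and Wigger (2015).

Choosing signals so that the posterior attains capacity is the idea behind Horstein (1963) and Shayevitz and Feder (2011). Jedynak, Frazier, and Sznitman (2012) prove such a rule optimal for entropy loss. Our search rule applies this idea to tilted beliefs. Power tilts arise with exponential delay costs in Campbell (1965), and the use of a $\gamma$-norm as an upper bound comes from Arimoto (1973) and Polyanskiy and Verdú (2010). What we add is the exact value and an exactly optimal policy.

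## 3. SETTING UP THE MODEL

### 3.1 The Final Decision

There are $K\ge2$ states $\theta$, with prior probabilities $p_\theta>0$. The DM eventually names a state $a$. She receives $w_a>0$ if $a=\theta$, and zero otherwise. She discounts at rate $r>0$, and never deciding pays zero. For instance, exactly one of $K$ candidate designs works, and she can launch only one.

### 3.2 Experimentation

**A. Signals.** A *design* is a list $\mu=(\mu_1,\dots,\mu_K)$ of vectors in some $\mathbb R^d$. In state $\theta$, the DM observes

$$dx_t=\mu_\theta(t)\,dt+dW_t,$$

where $W$ is a standard Brownian motion. She may revise the design continuously.

A leading special case has *separate laboratories*. Laboratory $a$ runs at level $n_a\ge0$, and reports a signal with drift $\mathbf 1\{\theta=a\}$ and variance $1/n_a$, as in MS. After rescaling, this is the design $\mu_\theta=\sqrt{n_\theta}\,e_\theta$, where $e_\theta$ is a unit coordinate vector in $\mathbb R^K$.

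**B. Capacity.** For a probability vector $q$, let $\operatorname{Var}_q(\mu)=\sum_a q_a|\mu_a-\sum_bq_b\mu_b|^2$. An observer with beliefs $q$ gains Shannon information at rate $\frac12\operatorname{Var}_q(\mu)$. The *capacity* of the design is

$$\operatorname{Cap}(\mu)=\tfrac12\max_q\operatorname{Var}_q(\mu). \tag{1}$$

The DM must keep $\operatorname{Cap}(\mu(t))\le C$, where $C>0$. By the minimax theorem, this says that the drifts lie in a ball of radius $\sqrt{2C}$.

With two states, $\operatorname{Cap}(\mu)=|\mu_1-\mu_2|^2/8$. With separate laboratories, capacity is $\frac12\max_q\sum_an_aq_a(1-q_a)$, a convex and nondecreasing function of the levels. It is not their sum: laboratories that test mutually exclusive hypotheses partly share capacity.

**C. Policies and Payoffs.** We use the standard weak formulation, which permits randomization. A *policy* consists of a filtered probability space $(\Omega,(\mathcal F_t),Q)$ carrying a Brownian motion $x$, a bounded progressively measurable design $\mu(t)$ obeying the capacity limit, a stopping time $T$, and an $\mathcal F_T$-measurable choice $\alpha$. Boundedness is harmless, since subtracting $\mu_1$ from all drifts does not change the information.

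The law of the history in state $\theta$ has $Q$-density

$$Z_\theta(t)=\exp\Big(\int_0^t\mu_\theta\cdot dx-\tfrac12\int_0^t|\mu_\theta|^2du\Big)$$

on $\mathcal F_t$. Put $y_a(t)=w_ap_aZ_a(t)$ and $S_t=\sum_ap_aZ_a(t)$. By Bayes' rule, $y_a/S$ is the current expected payoff from naming $a$. Under $Q$, each $y_a$ is a positive martingale with $dy_a=y_a\,\mu_a\cdot dx$. The policy's expected discounted payoff is

$$E_Q\big[e^{-rT}y_\alpha(T);\,T<\infty\big]. \tag{2}$$

A smooth function $U(y)$ has $Q$-drift

$$L^\mu U=\tfrac12\sum_{a,b}y_ay_bU_{ab}\ \mu_a\cdot\mu_b .$$

## 4. THE OPTIMAL DESIGN AND LEVELS OF EXPERIMENTATION

### 4.1 Why Impatience Tilts Beliefs

Let $\gamma=1+r/C$, $\|y\|=(\sum_ay_a^\gamma)^{1/\gamma}$, and $s_a=y_a^\gamma/\|y\|^\gamma$. Differentiation gives $y_a\partial_a\|y\|=s_a\|y\|$ and $y_ay_b\partial_{ab}\|y\|=(\gamma-1)(s_a\mathbf 1\{a=b\}-s_as_b)\|y\|$. Hence

$$L^\mu\|y\|=\tfrac12(\gamma-1)\operatorname{Var}_s(\mu)\,\|y\|\ \le\ r\|y\|. \tag{3}$$

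So the norm grows in proportion to the information gained by an observer with the tilted beliefs $s$. It keeps pace with the interest rate exactly when that observer learns at full capacity.

This requires the drifts to lie on a sphere centered at their $s$-weighted mean. No such arrangement exists once some weight exceeds $1/2$, since the rivals cannot then counterbalance the leader. The natural response is to give all rivals one drift, which leaves a two-state problem. The substance of our result is that these two regimes join into an exact solution.

### 4.2 The Solution

**A. The Regions.** Put $\beta=\sqrt\gamma$, and define the constants

$$z^*=\frac1\beta\log\frac{\beta+1}{\beta-1},\qquad B=e^{z^*/2}\sqrt{1-1/\gamma},\qquad \kappa=2^{-1/\gamma}B .$$

Let $M_a=(\sum_{b\ne a}y_b^\gamma)^{1/\gamma}$ and $z_a=\log(y_a/M_a)$, so that $s_a/(1-s_a)=e^{\gamma z_a}$. The *search region* is where every $z_a<0$. The *confirmation region* of $a$ is where $0\le z_a<z^*$. These make up the open *experimentation region* $\mathcal E$. The *stopping region* of $a$ is where $z_a\ge z^*$. Let $T^*$ be the first time that $y(t)\notin\mathcal E$.

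**B. The Value.** Define

$$V(y)=\begin{cases}\kappa\,\|y\| &\text{in the search region},\\[2pt] B\sqrt{y_aM_a}\,\cosh(\beta z_a/2)&\text{in the confirmation region of }a,\\[2pt] y_a&\text{in the stopping region of }a.\end{cases} \tag{4}$$

**C. The Designs.** In the search region, call a design *balanced* if

$$\Big|\mu_a-\sum_bs_b\mu_b\Big|^2=2C\quad\text{for every }a .$$

In the confirmation region of $a$, call it *balanced* if all rivals of $a$ share one drift, at distance $\sqrt{8C}$ from $\mu_a$.

**Proposition 1 (The Exact Solution).** *In the model of §3, for any $K\ge2$:*

*(a) The maximal expected discounted payoff is $V(w_1p_1,\dots,w_Kp_K)$.*

*(b) It is optimal to use balanced designs until $T^*$, and then name the hypothesis with the largest $y_a$. Such a policy exists, even with separate laboratories, and its expected duration is finite.*

*(c) Every optimal policy almost surely continues until $T^*$, and uses a balanced design at almost every earlier time.*

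*Proof Sketch:* Appendix A shows that $V\ge\max_ay_a$ and that $L^\mu V\le rV$ for every feasible design. The latter is an equality in $\mathcal E$ exactly for balanced designs. The key step is that in a confirmation region, the growth of $V$ is bounded using an observer who puts probability $1/2$ on the leader. Appendix B constructs the policy and verifies optimality. □

For example, if $r=3C$, then $\gamma=4$ and $\kappa=3^{3/4}/2^{5/4}\approx0.958$. The DM stops when a tilted belief reaches $9/10$, however many hypotheses there are.

**Remark.** With unit prizes and a uniform prior, the value is

$$\kappa\,K^{-r/(r+C)} .$$

As $K$ grows, doubling capacity multiplies this by an unbounded factor. So with many hypotheses, the option to keep sampling does not rule out increasing returns to capacity.

### 4.3 The Level of Each Laboratory

With $K=2$, the two laboratories are perfect substitutes, and it is optimal to run either one at level $8C$. With more hypotheses, the levels are uniquely determined.

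**Proposition 2 (Experimentation Levels).** *Let $K\ge3$. At each $y\in\mathcal E$, exactly one design with separate laboratories is balanced. In the search region it is*

$$n_a=\frac{2C}{(1-s_a)^2+(1-2s_a)\sum_{b\ne a}\dfrac{s_b^2}{1-2s_b}}\,. \tag{5}$$

*In the confirmation region of $a$, it is $n_a=8C$ and $n_b=0$ for $b\neq a$. Each $n_a$ is continuous and at most $8C$. Holding fixed the odds among the other hypotheses, $n_a$ is nondecreasing in the belief in $a$, and strictly increasing in the search region.*

*Proof:* In a confirmation region, two or more rivals can share a drift only if their levels are zero. The distance condition then gives $n_a=8C$.

In the search region, Claim 2 in Appendix A shows that a design is balanced iff $s$ maximizes $\operatorname{Var}_q(\mu)$, with maximum $2C$. Here the variance is the concave function $\sum_an_aq_a(1-q_a)$. So balance holds iff $n_a(1-2s_a)$ equals a common constant $t$ and $\sum_an_as_a(1-s_a)=2C$. Since $s(1-s)/(1-2s)=s+s^2/(1-2s)$, the last equation reads

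$$t\Big[1+\sum_b\frac{s_b^2}{1-2s_b}\Big]=2C .$$

This gives (5). Its denominator exceeds $1/4$. Because $K\ge3$ and all weights are positive, at most one weight can equal $1/2$. At such a point, the denominator tends to $1/4$ if that weight is $s_a$, and to infinity otherwise. This proves continuity and the bound.

Finally, raising the belief in $a$ raises $s_a$ and lowers every other $s_b$. Both terms in the denominator fall. □

Thus the MS finding that research grows with optimism holds for each of $K$ rival hypotheses. Here it reflects the allocation of a fixed capacity.

### 4.4 Choices and Decision Times

Weight each history by the discounted prize that it yields, and normalize the weights to sum to one. Write $\widehat P$ and $\widehat E$ for probabilities and expectations under this weighting. Let $H(s)=-\sum_as_a\log s_a$.

**Proposition 3.** *Suppose that the DM starts in the search region, with tilted beliefs $s$. Under every optimal policy,*

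$$\widehat P(\alpha=a)=s_a,\qquad \widehat E[T]=\frac{C}{(C+r)^2}\,H(s)-\frac{\kappa'(\gamma)}{C\kappa(\gamma)} .$$

*Proof:* Fix an optimal policy, and vary $w_a$ or $r$ in (2). The resulting payoff is differentiable, never exceeds the value, and equals it at the original parameters. Their derivatives therefore agree. So $\widehat P(\alpha=a)=\partial\log V/\partial\log w_a$ and $\widehat E[T]=-\partial\log V/\partial r$. Now use $V=\kappa\|y\|$, $\partial_\gamma\log\|y\|=-H(s)/\gamma^2$, and $d\gamma/dr=1/C$. □

With equal prizes and a uniform prior, $H(s)=\log K$. Hick's (1952) logarithmic law of decision times then holds exactly for this weighted mean.

## 5. VARYING THE COSTS AND PAYOFFS

### 5.1 Buying Capacity, as in Moscarini–Smith and Wald

Now drop the capacity limit. The DM may use any bounded design process, and capacity $C$ has a Borel flow cost $c(C)\in[0,\infty]$. Allow $r\ge0$, and assume that

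$$\delta=\min_{C>0}\frac{r+c(C)}{C}$$

is positive, finite, and attained at some $C^*$. If $c$ is differentiable there, then $C^*c'(C^*)-c(C^*)=r$. This is the MS equation between producer surplus and delay cost, at a unit value.

Define $V$ by (4) with $\gamma=1+\delta$. The *benchmark policy* is that of Proposition 1(b), for capacity $C^*$ and interest rate $r+c(C^*)$.

Costs are *proportional* if the prize is discounted at the total rate $r+c(\operatorname{Cap}(\mu(t)))$, as when research is paid for with shares of the prize. They are *cash* costs if their present value is subtracted from that of the prize, as in MS. Wald's criterion is the cash case with $r=0$, and $c$ constant up to a capacity limit and infinite beyond it.

**Proposition 4 (Variable Capacity).**

*(a) With proportional costs, the value is $V$ and the benchmark policy is optimal.*

*(b) With cash costs and unit prizes, let $v(p)$ be the value, and put $\eta=1-\kappa K^{-\delta/(1+\delta)}$. Then*

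$$V(p)-\frac{\eta^2}{1-\eta}\ \le\ v(p)\ \le\ V(p),$$

*and the benchmark policy earns at least the lower bound.*

*(c) In (b), fix $K$ and a prior with every $p_a<1/2$. As $\delta\to0$,*

$$1-v(p)=\delta\Big[H(p)+\frac14+\frac14\log\frac1{4\delta}\Big]+O\big(\delta^2\log^2\delta\big).$$

The proof is in Appendix C.1. The number $\eta$ is the loss $1-V$ at the uniform prior, relative to free and immediate knowledge of the state. If that loss is 5% of the prize, then the benchmark policy is within 0.27% of the prize of the optimum. This holds for every prior and every cost function above.

### 5.2 General Nonnegative Payoffs

Return to a fixed capacity limit and $r>0$. Allow any finite set of actions, with payoffs $u(a,\theta)\ge0$. For a set $A$ of states, let

$$f(A)=\max_a\sum_{\theta\in A}p_\theta u(a,\theta).$$

Define

$$N=\max\Big(\sum_if(A_i)^\gamma\Big)^{1/\gamma},$$

where the maximum is over all partitions $\{A_i\}$ of the states. Let $\gamma'=\gamma/(\gamma-1)=1+C/r$.

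**Proposition 5 (Categorization).** *The value $v$ of this problem satisfies*

$$\kappa N\ \le\ v\ \le\ \gamma^{2/\gamma}\big(1+\log(\gamma'K)\big)^{1/\gamma'}N .$$

*The DM earns at least $\kappa N$ by fixing a maximizing partition in advance, and applying Proposition 1 to its cells.*

The proof is in Appendix C.2. For scale, if $\Pi$ is the payoff from knowing the state at once, then $N$ lies between $K^{-1/\gamma'}\Pi$ and $\Pi$, and both ends occur. So $N$ locates the value within a power of $\log K$, on a range that spans the same power of $K$. The bounds do not depend on the number of actions, and for fixed $K$ their ratio tends to one as $r/C\to0$.

## 6. CONCLUSION

**Summary.** An impatient DM who designs Gaussian experiments under a capacity limit, and is paid only for a correct answer, faces a problem that can be solved exactly for any number of hypotheses. Impatience enters through the single exponent $1+r/C$. It determines how she tilts her beliefs, how hard each laboratory works, and when she stops.

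**Scope.** Since separate laboratories attain the optimum over all Gaussian designs, Proposition 1 also holds for every technology between these two. Exactness uses the zero payoff from errors, because this lets the rivals of the leader enter only through their $\gamma$-norm. Penalties for errors and cash costs bring in the sum of their probabilities as well.

**An Open Question.** Proposition 4 bounds the value with cash costs. We have not found the exactly optimal policy for that case with three or more hypotheses.

## APPENDICES

## A. PROPERTIES OF THE CANDIDATE VALUE

Throughout, $y$ ranges over the open positive orthant.

**Claim 1 (Shape).** *The function $V$ is homogeneous of degree one and nondecreasing. It has a locally Lipschitz gradient and is $C^2$ on $\mathcal E$. It exceeds $\max_ay_a$ in $\mathcal E$, and equals it elsewhere. Also, $\kappa\|y\|\le V(y)\le\|y\|$.*

*Proof:* Homogeneity is clear. Fix $a$, and drop it from $M_a$ and $z_a$. In the confirmation region, $V=M\phi(y_a/M)$, where

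$$\phi(\xi)=\tfrac B2\big(\xi^{(1+\beta)/2}+\xi^{(1-\beta)/2}\big).$$

With $\xi=e^z$, we have

$$\xi^2\phi''=\tfrac14(\gamma-1)\phi,\qquad \sigma(z):=\frac{\xi\phi'}{\phi}=\frac{1+\beta\tanh(\beta z/2)}2 . \tag{6}$$

In the search region, $V$ has the same form, with $\kappa(1+\xi^\gamma)^{1/\gamma}$ in place of $\phi$. At $\xi=1$, both functions have value $B$, slope $B/2$, and second derivative $(\gamma-1)B/4$. For $K\ge3$ the surfaces $\{z_a=0\}$ are disjoint, so $V$ is $C^2$ on $\mathcal E$. For $K=2$ the search region is empty, and the two confirmation formulas are the same smooth function.

By the definition of $z^*$, $\tanh(\beta z^*/2)=1/\beta$. Hence $\sigma$ rises from $1/2$ to $1$ on $[0,z^*]$, and $\cosh(\beta z^*/2)=(1-1/\gamma)^{-1/2}$. The definition of $B$ then gives $\phi(e^{z^*})=e^{z^*}$ and $\phi'(e^{z^*})=1$. So $V$ joins $y_a$ with a locally Lipschitz gradient. Its elasticities in $y_a$ and $M$ are $\sigma$ and $1-\sigma$, so it is nondecreasing.

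The function $\log(V/y_a)$ has $z$-derivative $\sigma-1<0$ on $[0,z^*)$, and vanishes at $z^*$. Thus $V>y_a=\max_by_b$ in the confirmation region, and in particular $B>1$. In the search region, $\|y\|>2^{1/\gamma}\max_by_b$, so that $V>B\max_by_b$.

Finally, for $z\ge0$, the function $\log(V/\|y\|)$ has $z$-derivative

$$\min\{\sigma(z),1\}-\frac{1+\tanh(\gamma z/2)}2 .$$

This is nonnegative, because $\tanh(\beta t)\le\beta\tanh t$ for $t\ge0$. The ratio $V/\|y\|$ thus rises from $\kappa$ at $z=0$ towards $1$ as $z\to\infty$. □

**Claim 2 (Balance).** *Let $q$ be a strictly positive probability vector. Then $q$ maximizes the variance in (1), with maximum $2C$, iff $|\mu_a-\sum_bq_b\mu_b|^2=2C$ for all $a$. Every balanced design has capacity $C$.*

*Proof:* Put $o=\sum_bq_b\mu_b$. The first order condition for an interior maximum says that $|\mu_a|^2-2\mu_a\cdot o$ does not depend on $a$. Then $|\mu_a-o|^2$ does not either, and so equals $\operatorname{Var}_q(\mu)=2C$. Conversely, if all these squared distances are $2C$, then $\operatorname{Var}_{q'}(\mu)\le\sum_aq'_a|\mu_a-o|^2=2C=\operatorname{Var}_q(\mu)$ for every $q'$.

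This covers balanced designs in the search region. In a confirmation region, the variance of a balanced design is $8Cq_a(1-q_a)$, whose maximum is $2C$. □

**Claim 3 (Growth).** *Off the boundary of $\mathcal E$, every design satisfies*

$$L^\mu V\le(\gamma-1)\operatorname{Cap}(\mu)\,V. \tag{7}$$

*If $y\in\mathcal E$ and $\operatorname{Cap}(\mu)\le C$, then $L^\mu V=rV$ iff $\mu$ is balanced.*

*Proof:* Inside a stopping region, $L^\mu V=0$. In the search region, both assertions follow from the identity in (3) and Claim 2.

Consider the confirmation region of $a$. Let $q_b=(y_b/M)^\gamma$ for $b\ne a$, and put $m=\sum_{b\neq a}q_b\mu_b$. By the computation behind (3), $M$ has proportional drift $\frac12(\gamma-1)\operatorname{Var}_q(\mu)$ and proportional volatility $m$. Applying the chain rule to $V=M\phi(y_a/M)$, and using (6), we get

$$L^\mu V=\frac{\gamma-1}2\,V\Big[\frac14|\mu_a-m|^2+(1-\sigma)\operatorname{Var}_q(\mu)\Big]. \tag{8}$$

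Let $\hat q$ put weight $1/2$ on $a$, and $q_b/2$ on each rival $b$. Since $\sigma\ge1/2$, the law of total variance bounds the bracket by

$$\tfrac14|\mu_a-m|^2+\tfrac12\operatorname{Var}_q(\mu)=\operatorname{Var}_{\hat q}(\mu)\le2\operatorname{Cap}(\mu).$$

This proves (7). A balanced design makes the bracket equal to $2C$, so that $L^\mu V=rV$.

Conversely, suppose that $\operatorname{Cap}(\mu)\le C$ and that the bracket equals $2C$. Then $\hat q$ maximizes the variance. By Claim 2, all drifts lie on the sphere of radius $\sqrt{2C}$ around $(\mu_a+m)/2$. So $m$, the antipode of $\mu_a$, lies on this sphere too. But $m$ is an average of the rivals' drifts with positive weights. By strict convexity of the ball, they all equal $m$. The design is therefore balanced. □

**Claim 4 (Smoothing).** *For each $\varepsilon>0$, there is a smooth $U$ with $e^{-\varepsilon}V\le U\le V$ that satisfies (7) everywhere.*

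*Proof:* Let $U(y)$ be the average of $V(y_1e^{h_1},\dots,y_Ke^{h_K})$ under a smooth probability density for $h$, supported in $[-\varepsilon,0]^K$. The bounds follow from monotonicity and homogeneity. Since $V$ has a locally Lipschitz gradient, its almost everywhere second derivatives are also its weak second derivatives. For fixed $\mu$, the operator $L^\mu$ commutes with rescaling the coordinates. So (7) passes to the average. □

## B. VERIFICATION: PROOF OF PROPOSITION 1

All expectations here are under $Q$, and discounted terms are zero at infinite times. Since designs are bounded, each $y_a$ has an integrable maximum on bounded time intervals. Also, $V\le\sum_ay_a$.

**Step 1: The Upper Bound.** Take any policy, and $U$ from Claim 4. By Itô's Lemma and $(\gamma-1)C=r$, the process $e^{-rt}U(y(t))$ is a nonnegative local supermartingale, and hence a supermartingale. Letting $\varepsilon\to0$, so is $e^{-rt}V(y(t))$. Therefore

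$$E[e^{-rT}y_\alpha(T)]\le E[e^{-rT}V(y(T))]\le E[e^{-r(T\wedge T^*)}V(y(T\wedge T^*))]\le V(y(0)). \tag{9}$$

**Step 2: An Identity.** Let $\tau\le T^*$ be a stopping time. Since $V$ is $C^2$ on $\mathcal E$, we may apply Itô's Lemma up to the exit times of compact sets that exhaust $\mathcal E$. Dominated and monotone convergence give

$$E[e^{-r(\tau\wedge t)}V(y(\tau\wedge t))]=V(y(0))-E\int_0^{\tau\wedge t}e^{-ru}(rV-L^\mu V)\,du .$$

The event $\{\tau>t\}$ contributes at most $e^{-rt}\sum_ay_a(0)$ to the left side. Letting $t\to\infty$,

$$E[e^{-r\tau}V(y(\tau))]=V(y(0))-E\int_0^{\tau}e^{-ru}(rV-L^\mu V)\,du. \tag{10}$$

For balanced designs and $\tau=T^*$, the integral vanishes by Claim 3, and $V(y(T^*))=\max_ay_a(T^*)$. Such a policy therefore earns $V(y(0))$.

**Step 3: Existence.** For $K\ge3$, take the levels $n_a(y)$ of Proposition 2, whose proof used only Claim 2. Extend them from each confirmation region to the adjoining stopping region as constants. For $K=2$, put $n_1=8C$ and $n_2=0$. The system

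$$d\log y_a=\sqrt{n_a(y)}\,dx_a-\tfrac12n_a(y)\,dt,\qquad y_a(0)=w_ap_a,$$

has bounded continuous coefficients in $\log y\in\mathbb R^K$. By Skorokhod's theorem, any such system has a weak solution (Karatzas and Shreve 1991, Theorem 5.4.22). Setting $\mu_\theta(t)=\sqrt{n_\theta(y(t))}\,e_\theta$ yields a policy that is balanced until $T^*$. This proves (a).

**Step 4: Duration.** For a balanced policy, the computation of Step 2 without the discount factor gives $rE\int_0^{T^*\wedge t}V\,du=E[V(y(T^*\wedge t))]-V(y(0))$. Hence

$$r\,E\int_0^{T^*}V\,du\le\sum_ay_a(0)-V(y(0)). \tag{11}$$

The actual probability that $T^*>u$ is $E[S_u;T^*>u]$, so the actual expected duration is $E\int_0^{T^*}S_u\,du$. This is finite by (11), because $V\ge\max_ay_a\ge S\min_aw_a/K$. This completes (b).

**Step 5: Necessity.** For an optimal policy, all inequalities in (9) are equalities. Since $V>\max_ay_a$ in $\mathcal E$, the first forces $T\ge T^*$ almost surely. By (10), the last forces $L^\mu V=rV$ at almost all times before $T^*$. Claim 3 then gives (c). □

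## C. OMITTED PROOFS: COSTS AND PAYOFFS

### C.1 Variable Capacity: Proof of Proposition 4

Abbreviate $c_t=c(\operatorname{Cap}(\mu(t)))$. By Claim 4 and the definition of $\delta$,

$$L^{\mu(t)}U\le\delta\operatorname{Cap}(\mu(t))\,U\le(r+c_t)U. \tag{12}$$

*Part (a).* By the first inequality in (12), $\exp(-\delta\int_0^t\operatorname{Cap}(\mu)\,du)\,U(y(t))$ is a nonnegative supermartingale. By the second, this discount factor is at least the actual one. So no policy earns more than $V$. The benchmark policy earns $V$, by Proposition 1.

*Part (b).* With unit prizes, $S=\sum_ay_a$. By Claim 1 and Hölder's inequality,

$$(1-\eta)S\le V\le S .$$

A policy earns $E_Q[e^{-rT}y_\alpha(T);T<\infty]-E_Q\int_0^Te^{-rt}c_tS_t\,dt$. We may assume that the second term is finite. Since $U\le S$, (12) makes $e^{-rt}U(y(t))-\int_0^te^{-ru}c_uS_u\,du$ a local supermartingale up to $T$, with an integrable lower bound. Fatou's Lemma, followed by $\varepsilon\to0$, shows that the payoff is at most $V(p)$.

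Under the benchmark policy, $L^\mu V=(r+c^*)V$ before $T^*$, where $c^*=c(C^*)$. Inequality (11), at the rate $r+c^*$, gives

$$(r+c^*)(1-\eta)\,E_Q\int_0^{T^*}S_t\,dt\le1-V(p)\le\eta .$$

In particular, the expected duration is finite, so $E_Q[V(y(t));T^*>t]\le E_Q[S_t;T^*>t]\to0$. Applying Itô's Lemma as in Step 2, the policy's payoff is

$$V(p)-c^*E_Q\int_0^{T^*}e^{-rt}(S_t-V)\,dt\ \ge\ V(p)-c^*\eta\,E_Q\int_0^{T^*}S_t\,dt\ \ge\ V(p)-\frac{\eta^2}{1-\eta}.$$

*Part (c).* For small $\delta$, the prior lies in the search region, and $\log\|p\|=-\delta H(p)+O(\delta^2)$. The definition of $\kappa$ can be written as

$$\log\kappa=\frac{\beta+1}{2\beta}\log(\beta+1)+\frac{\beta-1}{2\beta}\log(\beta-1)-\log\beta-\frac{\log2}{\beta^2}.$$

Substituting $\beta=\sqrt{1+\delta}$ gives $\log\kappa=\frac\delta4[\log(4\delta)-1]+O(\delta^2|\log\delta|)$. Hence $\eta=O(\delta|\log\delta|)$. Exponentiate to expand $V=\kappa\|p\|$, and apply (b). □

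### C.2 Categorization: Proof of Proposition 5

Assume $N>0$, since otherwise all payoffs vanish. Write $b_{a\theta}=p_\theta u(a,\theta)$. A policy earns $E_Q[e^{-rT}\sum_\theta b_{\alpha\theta}Z_\theta(T);T<\infty]$.

**Step 1: The Lower Bound.** Take a maximizing partition. After merging cells, we may assume that each has $f(A_i)>0$. If there is one cell, stopping at once earns $N\ge\kappa N$.

Otherwise, give all states in a cell the same drift, and run the policy of Proposition 1 on the cells, starting from $y_i(0)=f(A_i)$. Duplicating drifts does not change capacity. When the policy names cell $i$, take an action that attains $f(A_i)$. Payoffs outside the cell are nonnegative, so this earns at least $V(y(0))$. By Claim 1, $V(y(0))\ge\kappa N$.

**Step 2: A Dominating Measure.** We find a probability vector $\omega$ with

$$\omega_\theta\ge\frac1{\gamma'K},\qquad f(A)\le D\,\omega(A)^{1/\gamma}\ \text{ for all }A,\qquad\text{where }D=\gamma^{2/\gamma}N. \tag{13}$$

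This is a finite form of Pisier's (1986) factorization theorem. We prove it by randomized rounding of the kind used by Feige (2009).

Consider the linear program that maximizes $\sum_A\lambda_Af(A)^\gamma$ over $\lambda\ge0$, subject to $\sum_{A\ni\theta}\lambda_A\le1$ for every $\theta$. Let $\lambda$ be a solution and $\Lambda$ the maximum. Let copies of each nonempty set $A$ arrive in independent Poisson streams, at rate $\lambda_A$. Assign each state to the first arrival that contains it. Together with a cell for unassigned states, this yields a random partition.

A copy of $A$ that arrives at time $t$ receives each of its states with probability at least $e^{-t}$. Using the action that attains $f(A)$, its cell has expected $f$-value at least $e^{-t}f(A)$. By Jensen's inequality, the expected $\gamma$-th power is at least $e^{-\gamma t}f(A)^\gamma$. Summing over arrivals,

$$N^\gamma\ge\sum_A\lambda_A\int_0^\infty e^{-\gamma t}f(A)^\gamma\,dt=\Lambda/\gamma .$$

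By linear programming duality, some measure $\nu$ on the states has mass $\Lambda$ and satisfies $\nu(A)\ge f(A)^\gamma$ for all $A$. Enlarge it to have mass $\gamma N^\gamma$. Then

$$\omega_\theta=\frac{\nu_\theta}{\gamma^2N^\gamma}+\frac1{\gamma'K}$$

sums to $1/\gamma+1/\gamma'=1$ and satisfies (13).

**Step 3: The Upper Bound.** Fix an action $a$. Number the states so that $\rho_j=b_{aj}/\omega_j$ is nonincreasing, and put $G_j=\omega_1+\dots+\omega_j$. By (13),

$$\rho_jG_j\le\sum_{i\le j}b_{ai}\le DG_j^{1/\gamma},$$

so that $\rho_j^{\gamma'}\le D^{\gamma'}/G_j$. Since $\omega_j/G_j\le\log(G_j/G_{j-1})$ for $j\ge2$, we have

$$\sum_j\omega_j\rho_j^{\gamma'}\le D^{\gamma'}\big(1+\log(\gamma'K)\big).$$

By Hölder's inequality, for every action $a$ and positive vector $Z$,

$$\sum_\theta b_{a\theta}Z_\theta\le D\big(1+\log(\gamma'K)\big)^{1/\gamma'}\Big(\sum_\theta\omega_\theta Z_\theta^\gamma\Big)^{1/\gamma}.$$

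By (3), applied to $y_\theta=\omega_\theta^{1/\gamma}Z_\theta$, the process $e^{-rt}(\sum_\theta\omega_\theta Z_\theta(t)^\gamma)^{1/\gamma}$ is a nonnegative supermartingale that starts at one. Optional stopping completes the proof. □
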